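# Coalition Announcement Logic Can Count Its Opponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Coalition Announcement Logic a coalition speaks against all remaining agents, including those whom the formula never mentions. We ask how many such outsiders a satisfiable formula may need. In Coalition Logic one is enough. We show that for every $m\geq 1$ some formula about a single agent is satisfiable exactly when there are at least $m$ outsiders. Our main result is that every first-order sentence can be effectively translated into a formula about two agents that is satisfiable with $k$ outsiders if and only if the sentence has a model with at most $k$ elements. Hence the number of outsiders needed has no computable bound. If infinitely many agents are allowed, finitely many of whom speak at a time, then some formula needs infinitely many. In Group Announcement Logic, by contrast, two outsiders can replace any finite number.

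## 1 Introduction

Ann has submitted a paper and fears that all three reports on it are negative. In fact all three are positive, and the referees are in the room. Any of them can end her fear by announcing his verdict. The effect of such an utterance is described by Public Announcement Logic (**PAL**) [10], and the fact that the referees *have* such an utterance is described by Group Announcement Logic (**GAL**) [1]. Now suppose we are told that, whatever the people in the room say, they cannot end Ann's fear without giving away the verdict of some particular report. This statement mentions nobody but Ann, and it belongs to Coalition Announcement Logic (**CAL**) [2]. Yet it seems to say something about the number of referees. A person who had written two of the reports could be more discreet, and announce that one of the two is positive.

The operator $\langle\![G]\!\rangle\varphi$ of **CAL** says that $G$ has an announcement that achieves $\varphi$ whatever the agents in $A\setminus G$ announce at the same time. Its meaning depends on the set $A$ of all agents, which is usually fixed at the outset. We divide $A$ into *named* agents, who may occur in formulas, and *outsiders*, who may not. How many outsiders can a satisfiable formula need?

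For Coalition Logic (**CL**) [9] the answer is one, since the outsiders can be merged into a single player whose actions are their joint actions. The corresponding question for **ATL** is studied in [12]. Galimullin and Alechina [8] show that their combination **CoGAL** of **GAL** and **CAL** validates the axioms of **CL**, so one might expect a similar answer for announcements.

We have not found this question in the literature. The closest results concern a fixed set of agents: **CAL** is undecidable for two agents [3], and its formulas can require infinitely many *states* [5]. We show that formulas can also require many *agents*. With one named agent, every finite threshold occurs (Proposition 2.10). With two named agents, the number of outsiders needed is as hard to bound as the size of the least model of a first-order sentence (Proposition 2.16). Coalition operators are essential here, since for **GAL** two outsiders can replace any finite number (Appendix A).

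We build on two known ideas. The first is that an agent can anticipate an update by announcing what she would know after it, which is how [8] proves $\langle\![G]\!\rangle\varphi\to\langle G\rangle[A\setminus G]\varphi$. The second is that deleting states can make a model symmetric and so deprive an agent of announcements [3, 7, 6]. All our arguments are semantic and use no axiomatisation.

## 2 Coalition Announcements with Outsiders

### 2.1 Syntax and Semantics

Fix a countably infinite set $P$ of propositional variables and a finite set $N$ of named agents. For $k\le\omega$, let $O_k=\{o_i: i<k\}$ be a set of outsiders disjoint from $N$. The set of all agents is $A=N\cup O_k$.

**Definition 2.1** (Language). The language $\mathcal L^N_{CoGAL}$ is given by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid K_a\varphi\mid[\varphi]\varphi\mid[G]\varphi\mid[\!\langle G\rangle\!]\varphi,$$
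where $p\in P$, $a\in N$ and $G\subseteq N$. The duals are $\widehat K_a$, $\langle\varphi\rangle$, $\langle G\rangle$ and $\langle\![G]\!\rangle$. The fragment $\mathcal L^N_{CAL}$ omits $[G]$, and the fragment $\mathcal L^N_{GAL}$ omits $[\!\langle G\rangle\!]$. The epistemic language $\mathcal L_{EL}$ has no announcement operators, and has $K_i$ for *all* $i\in A$.

**Definition 2.2** (Epistemic model). A model $M=(W,\sim,V)$ consists of a non-empty set $W$, an equivalence relation $\sim_i$ on $W$ for each $i\in A$, and a valuation $V:P\to\mathcal P(W)$. We write $[w]_i$ for the $i$-class of $w$, and $M|Q$ for the restriction of $M$ to $Q\subseteq W$. A set is *definable in $M$* if it is the extension $[\![\psi]\!]_M$ of some $\psi\in\mathcal L_{EL}$.

An announcement by $G$ is a conjunction of formulas $K_i\psi_i$ with $i\in G$ and $\psi_i\in\mathcal L_{EL}$. It is convenient to work with the extensions of such formulas.

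**Definition 2.3** (Moves). An *$i$-move* at $(M,w)$ is a union of $i$-classes that contains $w$ and is definable in $M$. A *$G$-move* is an intersection of $i$-moves for finitely many $i\in G$. The whole domain is the *trivial* move, and an agent who makes it is *silent*.

The $i$-moves are exactly the extensions of formulas $K_i\psi$, with $\psi\in\mathcal L_{EL}$, that are true at $w$. A Boolean combination of $i$-moves that contains $w$ is again an $i$-move.

**Definition 2.4** (Semantics). Variables, Boolean connectives and $K_i$ are interpreted as usual, and

- $(M,w)\models[\psi]\varphi$ iff $(M,w)\models\psi$ implies $(M|[\![\psi]\!]_M,w)\models\varphi$;
- $(M,w)\models[G]\varphi$ iff $(M|X,w)\models\varphi$ for every $G$-move $X$ at $(M,w)$;
- $(M,w)\models[\!\langle G\rangle\!]\varphi$ iff for every $G$-move $X$ at $(M,w)$ there is an $(A\setminus G)$-move $Y$ at $(M,w)$ with $(M|(X\cap Y),w)\models\varphi$.

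A formula is *$k$-satisfiable* if it is true in some pointed model for $N\cup O_k$, and *$k$-valid* if it is true in all of them.

For finite $k$ this is the semantics of [8]. For $k=\omega$ announcements remain finite formulas, so finitely many agents speak at a time. Note that $\langle\![\emptyset]\!\rangle\varphi$ says that $\varphi$ holds after every $A$-move, and $[\!\langle\emptyset\rangle\!]\varphi$ says that it holds after some $A$-move. Neither operator names an agent.

### 2.2 Counting Outsiders and Some Logical Properties

We first observe that further outsiders do no harm once there is at least one.

**Proposition 2.5.** *Let $1\le k\le k'\le\omega$. Every $k$-satisfiable formula of $\mathcal L^N_{CoGAL}$ is $k'$-satisfiable, in a model with the same states.*

*Proof.* Give each new outsider the relation of $o_0$. The definable sets of every submodel stay the same. Every move of a new outsider is an $o_0$-move, so for $G\subseteq N$ both the $G$-moves and the $(A\setminus G)$-moves stay the same. The claim follows by induction on the formula. ∎

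The next lemma is the anticipation argument of [8], stated for sets. For an $i$-move $X$ at $(M|Q,w)$, put
$$X^\uparrow=\{v\in W:[v]_i\cap Q\subseteq X\}.$$
Since $X$ is closed under $\sim_i$ within $Q$, we have $X^\uparrow\cap Q=X$.

**Lemma 2.6.** *Let $w\in Q\subseteq Q'\subseteq W$, and let $Q$ be definable in $M|Q'$. Then every set definable in $M|Q$ is definable in $M|Q'$. If $X$ is an $i$-move at $(M|Q,w)$, then $X^\uparrow\cap Q'$ is an $i$-move at $(M|Q',w)$.*

*Proof.* Let $\theta$ define $Q$ in $M|Q'$, and let $\psi$ define $X$ in $M|Q$. In $M|Q'$ the extension of $\langle\theta\rangle\psi$ is $X$, and the extension of $K_i[\theta]\psi$ is $X^\uparrow\cap Q'$. Every **PAL** formula is equivalent to an epistemic one [10]. ∎

Let us return to Ann. Suppose that there are more ways of ending her fear than there are outsiders. Then each outsider can say: 'Of the things I would have said in these several announcements, at most one is false.' We show that this joint announcement still ends her fear, and that it keeps every state kept by all but one of the original announcements. The argument is a version of the familiar bound on the Carathéodory number of $k$-dimensional boxes.

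**Lemma 2.7.** *Let $k<m<\omega$. For each $l<m$, let $Q_l\ni w$ be definable in $M$, and let $X_l$ be an $O_k$-move at $(M|Q_l,w)$. Then there is an $O_k$-move $Y$ at $(M,w)$ with the following properties.*

1. *Every state of $Y\cap\bigcap_{l<m}Q_l$ belongs to some $X_l$.*
2. *Let $e<m$ and $w\in Q\subseteq W$. If every $Q_l$ with $l\neq e$ is a subset of $Q$ definable in $M|Q$, then some $O_k$-move at $(M|Q,w)$ is contained in $Y$.*

*Proof.* Write $X_l=Q_l\cap\bigcap_{o\in O_k}X_{o,l}$, where $X_{o,l}$ is an $o$-move at $(M|Q_l,w)$. Say that $o$ *rejects $v$ at $l$* if $v\notin X_{o,l}^\uparrow$. Let $Y_o$ be the set of states that $o$ rejects at no more than one index. By Lemma 2.6, each $X^\uparrow_{o,l}$ is an $o$-move at $(M,w)$. The set $Y_o$ is a Boolean combination of these and contains $w$, so it is an $o$-move. Put $Y=\bigcap_o Y_o$, which is $W$ if $k=0$.

For item 1, suppose that $v\in\bigcap_l Q_l$ lies in no $X_l$. Then $v$ is rejected at each of the $m$ indices. As $m>k$, some outsider rejects it at two indices, and so $v\notin Y$.

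For item 2, consider the states of $Q$ that no outsider rejects at any $l\neq e$. They all lie in $Y$, and by Lemma 2.6 they form an $O_k$-move at $(M|Q,w)$. ∎

To apply the lemma, we must ensure that all but one of the announcements, taken together, do not give away the remaining verdict. This is not automatic, since announcements may reveal more together than they do separately. We therefore make each announcement depend on some *key* states, without which it cannot be expressed. The following construction produces models with this behaviour.

**Definition 2.8** (Masked model). Let the outsiders be indexed as $o_e$ for $e\in D$, where $D$ is countable. Let $\Sigma$ be the set of functions $s:D\to\{0,1\}$ with finite support, and let $\mathbf 0$ be the zero function. Take a set $B$, an element $u_0\in B$, and for each $e\in D$ disjoint sets $Z_e,H_e\subseteq B$ with $u_0\notin Z_e$. Put
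$$\beta_e(u,s)=\begin{cases}1-s(e)&\text{if }u\in Z_e,\\ s(e)&\text{otherwise.}\end{cases}$$
A *masked model* has domain $B\times\Sigma$ and actual state $w=(u_0,\mathbf 0)$, and satisfies the following conditions.

- Two states are $o_e$-related iff $\beta_e$ has the same value on them.
- For each $e$, a separate reserved variable $h_e$ is true at $(u,s)$ iff $u\in H_e$ and $s(e)=1$. The truth of every other variable depends only on $u$.
- The relations of named agents are invariant under each map $f_e$ that changes the value $s(e)$ and nothing else.

**Lemma 2.9.** *Let $M$ be a masked model, and let $Q=B'\times\Sigma$ with $u_0\in B'\subseteq B$. If $B'$ meets $H_e$, then $o_e$ has exactly one non-trivial move at $(M|Q,w)$, namely $Q\cap\beta_e^{-1}(0)$. Otherwise $o_e$ has none.*

*Proof.* Agent $o_e$ has two classes in $M|Q$, and $\beta_e(w)=0$. So the stated set is the only candidate.

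Every $h_e$-state has $\beta_e=1$. If $B'$ meets $H_e$, then $Q$ contains such a state, and $K_{o_e}\neg h_e$ defines the candidate.

Otherwise $h_e$ is false throughout $Q$. Then $f_e$ is an automorphism of $M|Q$ that swaps the two classes, so neither class is definable. ∎

Now let $N=\{a\}$ and $m\ge1$. Read $z$ as 'all reports are negative', $q_j$ as 'only report $j$ is negative', and $p_j$ as marking the $j$-th key. With $j$ and $l$ ranging over $\{0,\dots,m-1\}$, let $\mathit{count}_m$ be the conjunction of
$$\bigwedge_{j}\Big\langle\bigwedge_{l\neq j}\neg p_l\Big\rangle[\!\langle\emptyset\rangle\!]K_a\neg z,\tag{1}$$
$$\bigwedge_{j}\langle\neg p_j\rangle\langle\![\emptyset]\!\rangle\widehat K_aq_j,\tag{2}$$
$$\langle\![\emptyset]\!\rangle\Big(\bigwedge_j\widehat K_aq_j\to\widehat K_a\big(z\wedge\bigwedge_l\neg p_l\big)\Big).\tag{3}$$

**Proposition 2.10.** *For $N=\{a\}$ and every $k\le\omega$, the formula $\mathit{count}_m$ is $k$-satisfiable iff $k\ge m$.*

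*Proof.* Suppose that $k<m$ and $(M,w)\models\mathit{count}_m$. Let $Q_j$ be the extension of $\bigwedge_{l\ne j}\neg p_l$. No move of $a$ deletes a state of $[w]_a$. Hence (1) gives an $O_k$-move $X_j$ at $(M|Q_j,w)$ that contains no $z$-state of $[w]_a$. Take $Y$ as in Lemma 2.7.

For each $j$, item 2 of the lemma applies to $e=j$ and $Q=[\![\neg p_j]\!]_M$. So, by (2), $Y$ contains a $q_j$-state of $[w]_a$. By (3), $Y$ then contains a $z$-state of $[w]_a$ that lies in every $Q_l$. By item 1 this state belongs to some $X_l$, a contradiction.

For the converse, Proposition 2.5 lets us assume that $k=m$. Take the masked model with $D=\{0,\dots,m-1\}$ and
$$B=\{u_0,z\}\cup\{p_j,q_j:j<m\},\qquad Z_j=\{z,q_j\},\qquad H_j=\{p_j\}.$$
Each of the variables $z,p_j,q_j$ is true at the states that have it as their first component. Two states are $a$-related iff their second components agree. We use Lemma 2.9 to check the three conjuncts.

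1. While the $p_j$-states are present, $o_j$ can delete $(z,\mathbf 0)$, the only $z$-state of $[w]_a$.
2. Without the $p_j$-states, $o_j$ must be silent, and no other agent can delete $(q_j,\mathbf 0)$.
3. If $(z,\mathbf 0)$ is deleted, then some $o_j$ has made her non-trivial move. This also deletes $(q_j,\mathbf 0)$, the only $q_j$-state of $[w]_a$. ∎

**Corollary 2.11.** *The sets of $k$-valid formulas of $\mathcal L^{\{a\}}_{CAL}$, for $k=1,2,3,\dots$, form a strictly decreasing chain.*

### 2.3 Absence of a Computable Bound

The formula $\mathit{count}_m$ lists its keys one by one, so its length exceeds $m$. With a second named agent, a single formula can demand a key for each element of a first-order structure. In this subsection $N=\{a,b\}$. First-order sentences may use equality, and structures are non-empty. We begin with a standard normal form.

**Lemma 2.12.** *From a first-order sentence $\sigma$ one can compute a number $n\ge2$, finite sets $\mathcal F\subseteq\mathcal R$ of $n$-ary relation symbols, and a quantifier-free formula $\alpha(x_1,\dots,x_n)$ over $\mathcal R$ and equality, such that*
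$$\sigma'=\forall x_1\dots x_n\,\alpha\ \wedge\bigwedge_{F\in\mathcal F}\forall x_1\dots x_{n-1}\exists x_n\,F(x_1,\dots,x_n)$$
*has models on the same domains as $\sigma$. On each such domain, $\sigma'$ has a model in which every $F\in\mathcal F$ is the graph of an $(n-1)$-ary function.*

*Proof.* See Appendix B.1. ∎

Informally, the encoding works as follows. In the intended model for a structure with domain $D$, each $b$-class carries a tuple $c\in D^n$. For each $e\in D$, agent $a$ has a *key* class, a *detector* class, and one class in each of $n$ *registers*. She assigns $e$ to $x_i$ by deleting the other classes of register $i$. The key of $e$ takes over the role of $p_j$, and an undamaged detector takes over the role of $q_j$.

We call the variables $\mathit{base},z,\mathit{key},\mathit{det},r_1,\dots,r_n$ *sorts*. We also use variables $\mathit{link}$, $\mathit{eq}$, $\mathit{start}$, $y_1,\dots,y_n$, and $p_R$ for $R\in\mathcal R$. With $t$ and $t'$ ranging over sorts, define
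$$\begin{aligned}
\mathit{Pure}&=\bigvee_tK_a\Big(t\wedge\bigwedge_{t'\ne t}\neg t'\Big), &\mu_{ij}&=\widehat K_b(r_i\wedge y_j),\\
\mathit{Fresh}_i&=K_a\mu_{i1}, &\mathit{Val}_i&=\widehat K_a\mu_{i1}\wedge K_a(\mu_{i1}\wedge\mu_{i2}\to\mathit{eq}),\\
\mathit{set}_{ij}(\theta)&=r_i\to\widehat K_a(y_j\wedge\theta), &\mathit{ok}&=\widehat K_a\big(\mathit{link}\wedge\widehat K_b(\mathit{det}\wedge\neg\mathit{link})\big).
\end{aligned}$$
In the intended model, $\mathit{Fresh}_i$ says that register $i$ is untouched and $\mathit{Val}_i$ says that it holds a single value. In the latter case, $\mu_{ij}$ marks the tuples whose $j$-th entry is that value. The formula $\mathit{ok}$ says that a detector is undamaged.

Quantifier-free formulas are translated by a map $*$ that commutes with Boolean connectives, where
$$(x_i=x_l)^*=K_a\bigwedge_j(\mu_{ij}\leftrightarrow\mu_{lj}),\qquad R(x_{i_1},\dots,x_{i_n})^*=\widehat K_a\Big(p_R\wedge\bigwedge_j\mu_{i_jj}\Big).$$

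**Definition 2.13** (Translation). Let $\Psi$ be the conjunction of the following three groups of formulas. The first group describes the structure, for all $i\neq l$ and $F\in\mathcal F$:

- (E1) $\mathit{Fresh}_1\to[\mathit{set}_{11}(\mathit{start})]\mathit{Val}_1$;
- (E2) $\mathit{Val}_i\wedge\mathit{Fresh}_l\to[\mathit{set}_{l1}(\mu_{i1})]\,(x_i=x_l)^*$;
- (E3) $\bigwedge_{i<n}\mathit{Val}_i\wedge\mathit{Fresh}_n\to[\mathit{set}_{nn}(p_F\wedge\bigwedge_{i<n}\mu_{ii})]\,(\mathit{Val}_n\wedge F(x_1,\dots,x_n)^*)$;
- (E4) $\bigwedge_{i\le n}\mathit{Val}_i\to\alpha^*$.

The second group links its elements to keys and detectors:

- (L1) $\mathit{Val}_1\wedge(x_1=x_2)^*\wedge K_a\widehat K_b\mathit{key}\to\widehat K_a\widehat K_b(\mathit{key}\wedge K_a(\mu_{11}\wedge\mu_{21}))$;
- (L2) $\mathit{Val}_1\wedge\mathit{Val}_2\wedge\widehat K_b\big(\mathit{det}\wedge\widehat K_a(\mathit{link}\wedge\mu_{11})\wedge\widehat K_a(\mathit{link}\wedge\mu_{21})\big)\to(x_1=x_2)^*$.

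The third group consists of uniform versions of (1)–(3):

- (C1) $\widehat K_a\widehat K_b\mathit{key}\to[\!\langle\{a,b\}\rangle\!]K_b\neg z$;
- (C2) $\widehat K_b\mathit{det}\wedge K_b(\mathit{det}\to K_a(\mathit{link}\to K_b\neg\mathit{key}))\to\langle\![\{a,b\}]\!\rangle\widehat K_b(\mathit{det}\wedge\mathit{ok})$;
- (C3) $K_a\widehat K_b(\mathit{det}\wedge\mathit{link})\to\langle\![\{a\}]\!\rangle(K_b(\mathit{det}\to\mathit{ok})\to\widehat K_bz)$.

Finally, put
$$\mathit{Top}=\mathit{base}\wedge\widehat K_bz\wedge K_a\widehat K_b\mathit{key}\wedge K_a\widehat K_b(\mathit{det}\wedge\mathit{link})\wedge\bigwedge_i\mathit{Fresh}_i,$$
$$\Phi_\sigma=\langle\mathit{Pure}\rangle\big(\mathit{Top}\wedge\langle\![\{b\}]\!\rangle(\widehat K_bz\to\Psi)\big).$$

**Proposition 2.14.** *Let $k\le\omega$. If $\sigma$ has a model with at most $k$ elements, then $\Phi_\sigma$ is $k$-satisfiable. If that model is finite, the epistemic model can be chosen finite.*

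*Proof.* The intended model is constructed and checked in Appendix B.2. ∎

The converse has to hold for arbitrary models, in which we know nothing about the relations of the outsiders.

**Proposition 2.15.** *Let $k\le\omega$. If $\Phi_\sigma$ is $k$-satisfiable, then $\sigma$ has a model with at most $k$ elements.*

*Proof.* We simplify the epistemic model, extract a structure from it, and then bound the size of the structure.

*Step 1: simplification.* Let $(M_0,w)\models\Phi_\sigma$, and let $M_1$ be the result of announcing $\mathit{Pure}$. Let $W$ be a $b$-move at $(M_1,w)$ that witnesses $\langle\![\{b\}]\!\rangle(\widehat K_bz\to\Psi)$, and put $M=M_1|W$.

Every state of $M$ has exactly one sort, and $a$-related states have the same sort. Since $W$ consists of whole $b$-classes of $M_1$, we still have $(M,w)\models\mathit{Top}$. By Lemma 2.6, every $a$-move at $(M,w)$ is the intersection of $W$ with an $a$-move at $(M_1,w)$. Letting the outsiders be silent, we obtain:

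$(\dagger)$ If $Q$ is an $a$-move at $(M,w)$ that contains all $z$-states of $M$, then $(M|Q,w)\models\Psi$.

*Step 2: the structure.* Let $C=[w]_a$, all of whose states have sort $\mathit{base}$. Let $S$ be the set of states whose sort is neither $\mathit{key}$ nor $\mathit{det}$.

A *setting* of register $i$ is a union $U$ of $a$-classes of sort $r_i$ that is definable in $M|S$. Let $U^{(j)}$ be the set of states of $M$ that are $b$-related to a $y_j$-state of $U$. The *trace* of $U$ is the tuple
$$(U^{(1)}\cap C,\dots,U^{(n)}\cap C).$$
A trace $\tau$ is *proper* if $\tau_1\ne\emptyset$ and $\tau_1\cap\tau_2\subseteq V(\mathit{eq})$. Let $D_i$ be the set of proper traces of settings of register $i$. It is countable, because $\mathcal L_{EL}$ is.

Given settings $U_i$ for the registers $i$ in a set $J$, let $M[U_i:i\in J]$ be obtained from $M$ by deleting the $r_i$-states outside $U_i$ for each $i\in J$. By Lemma 2.6 and $(\dagger)$, this model satisfies $\Psi$ at $w$. It also satisfies $K_a\widehat K_b\mathit{key}$, and $\mathit{Fresh}_l$ for $l\notin J$. For $i\in J$, the formula $\mu_{ij}$ holds there exactly at the remaining states of $U_i^{(j)}$. Writing $\tau^i$ for the trace of $U_i$, we therefore have at $w$, for indices in $J$:

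- $\mathit{Val}_i$ holds iff $\tau^i$ is proper;
- $(x_i=x_l)^*$ holds iff $\tau^i=\tau^l$;
- $R(x_{i_1},\dots,x_{i_n})^*$ holds iff $\tau^{i_1}_1\cap\dots\cap\tau^{i_n}_n$ meets $V(p_R)$.

Suppose that $l\notin J$, and that $\theta$ is a conjunction of variables and formulas $\mu_{ij'}$ with $i\in J$. Then $\mathit{set}_{lj}(\theta)$ is true at $w$, and announcing it deletes only whole $a$-classes of sort $r_l$. The remaining $r_l$-states form a setting $U_l$, because the sets $U_i^{(j')}\cap S$ are definable in $M|S$. So the result of the announcement is $M[U_i:i\in J\cup\{l\}]$.

Now (E1) gives $D_1\neq\emptyset$, and (E2) gives $D_i\subseteq D_l$ for all $i\ne l$. Thus all the $D_i$ equal one non-empty set $D$. Let $R$ hold of $(\tau^1,\dots,\tau^n)\in D^n$ iff $\tau^1_1\cap\dots\cap\tau^n_n$ meets $V(p_R)$. By (E3) and (E4), this structure satisfies $\sigma'$. By Lemma 2.12, $\sigma$ has a model with domain $D$. This settles the case $k=\omega$.

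*Step 3: one announcement for each element.* Let $k$ be finite, and suppose that $D$ has distinct elements $\tau^0,\dots,\tau^k$. For each $l\le k$, choose a setting $U_l$ of register 1 and a setting $\widetilde U_l$ of register 2, both with trace $\tau^l$. Let $T_l$ be the union of the $a$-classes of sort $\mathit{key}$ that are contained in $U_l^{(1)}\cap\widetilde U_l^{(1)}$, and put $Q_l=S\cup T_l$. We claim:

$(\ddagger)$ If $Q\supseteq Q_l$ is a union of $a$-classes of $M$, then $Q_l$ is definable in $M|Q$.

Indeed, $\neg\mathit{key}\wedge\neg\mathit{det}$ defines $S$ in $M|Q$. By Lemma 2.6, some formulas $\psi$ and $\widetilde\psi$ define $U_l$ and $\widetilde U_l$ there. Then $T_l$ is defined by
$$\mathit{key}\wedge K_a\big(\widehat K_b(y_1\wedge\psi)\wedge\widehat K_b(y_1\wedge\widetilde\psi)\big).$$

Taking $Q=W$, we see that $Q_l$ is an $a$-move to which $(\dagger)$ applies. By (L1) in $M[U_l,\widetilde U_l]$, some state of $T_l$ is $b$-related to a state of $C$. So the antecedent of (C1) holds in $(M|Q_l,w)$. With $a$ and $b$ silent, we obtain an $O_k$-move $X_l$ at $(M|Q_l,w)$ that contains no $z$-state of $[w]_b$.

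Take $Y$ as in Lemma 2.7, with $m=k+1$. Every $z$-state lies in $S\subseteq\bigcap_lQ_l$, so $Y$ contains no $z$-state of $[w]_b$.

*Step 4: the contradiction.* By $(\dagger)$ and $\mathit{Top}$, the consequent of (C3) holds in $(M,w)$. Let $X$ be a witnessing $a$-move. Since $\widehat K_bz$ is false in $(M|(X\cap Y),w)$, there is a $\mathit{det}$-state $v\in[w]_b\cap X\cap Y$ at which $\mathit{ok}$ is false in $M|(X\cap Y)$.

We use two notions for $a$-classes of $M$ of sort $\mathit{det}$.

- Such a class is *broken* if it is contained in $X$, and none of its $\mathit{link}$-states in $Y$ is $b$-related to a $(\mathit{det}\wedge\neg\mathit{link})$-state in $X\cap Y$.
- Such a class *touches* $l$ if one of its $\mathit{link}$-states is $b$-related to a state of $T_l$. That $\mathit{link}$-state then lies in $U_l^{(1)}\cap\widetilde U_l^{(1)}$.

The class $[v]_a$ is broken. If it touches both $l$ and $l'$, then (L2) in $M[U_l,\widetilde U_{l'}]$ gives $\tau^l=\tau^{l'}$, and so $l=l'$. Hence there is $e\le k$ such that $[v]_a$ touches no $l\neq e$.

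Let $I$ be the union of all broken classes that touch no $l\neq e$. It contains $v$, and it is definable in $M$ because $X$, $Y$ and the $T_l$ are. Put
$$Q=S\cup I\cup\bigcup_{l\ne e}T_l.$$
By $(\dagger)$, (C2) holds in $(M|Q,w)$, and its antecedent is true by the choice of $I$. By $(\ddagger)$ and item 2 of Lemma 2.7, there is an $O_k$-move $Y'\subseteq Y$ at $(M|Q,w)$.

Let the outsiders play $Y'$ against the $\{a,b\}$-move provided by (C2). Then $\widehat K_b(\mathit{det}\wedge\mathit{ok})$ holds afterwards. So $Y'$ contains a $(\mathit{det}\wedge\mathit{link})$-state $u$ and a $(\mathit{det}\wedge\neg\mathit{link})$-state $u'$ with $u\sim_bu'$. Both are $\mathit{det}$-states of $Q$, so both lie in $I\cap Y\subseteq X\cap Y$. Thus $[u]_a$ is not broken, which contradicts $u\in I$. Therefore $|D|\le k$. ∎

Together, Propositions 2.14 and 2.15 give the main result.

**Proposition 2.16.** *There is a computable map $\sigma\mapsto\Phi_\sigma$ from first-order sentences to $\mathcal L^{\{a,b\}}_{CAL}$ such that, for every $k\le\omega$, the formula $\Phi_\sigma$ is $k$-satisfiable iff $\sigma$ has a model with at most $k$ elements. Coalition operators in $\Phi_\sigma$ are nested to depth two.*

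**Corollary 2.17.** *There is no computable function $f$ such that every $\varphi\in\mathcal L^{\{a,b\}}_{CAL}$ that is $k$-satisfiable for some finite $k$ is $k$-satisfiable for some $k\le f(\varphi)$. The same holds for satisfiability in finite models.*

*Proof.* Given such an $f$, a sentence $\sigma$ would have a finite model iff it had one with at most $f(\Phi_\sigma)$ elements. The latter condition is decidable. This contradicts Trakhtenbrot's theorem that finite satisfiability of first-order sentences is undecidable [11]. For finite epistemic models, use the last sentence of Proposition 2.14. ∎

**Corollary 2.18.** *Some formula of $\mathcal L^{\{a,b\}}_{CAL}$ is $k$-valid for every finite $k$, but is not $\omega$-valid in the semantics of Definition 2.4.*

*Proof.* Take $\neg\Phi_\sigma$, where $\sigma$ describes a linear order without a greatest element. ∎

## 3 Conclusion

Although coalition announcements obey the axioms of **CL**, the opposition cannot be treated as a single player. With one named agent, no fixed finite number of outsiders is enough for all formulas. With two, no computable function of the formula is enough. A validity of **CAL** or **CoGAL** established for one set of agents therefore need not survive the arrival of further agents, however many unmentioned agents were already present.

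Several questions remain. We do not know whether a computable bound exists when only one agent is named, or whether one outsider could replace the two used for **GAL** in Appendix A. Our formulas also depend on agents losing announcements when key states are deleted. It would be interesting to know whether outsiders can still be counted when agents may refer to the initial model, as in the logics with memory of [4].

## A Two Outsiders Suffice for Group Announcement Logic

In $\mathcal L^N_{GAL}$ the outsiders never speak. They matter only because named agents can make announcements about what the outsiders know.

**Proposition A.1.** *If $\varphi\in\mathcal L^N_{GAL}$ is $k$-satisfiable for some finite $k$, then it is $k'$-satisfiable for every $k'$ with $2\le k'\le\omega$.*

*Proof.* Adding outsiders whose relation is the identity changes no definable set of any submodel. So we may assume that $k\ge1$ and $k'=2$. Call the two new outsiders $c$ and $d$.

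Let $(M,w)\models\varphi$. By injectively renaming the variables that do not occur in $\varphi$, we may assume that there are distinct variables $g_o$, for $o\in O_k$, that are absent from $\varphi$ and false throughout $M$. This renaming also changes no definable set.

Let $M'$ have domain $W\times O_k$. The variable $g_o$ is true exactly on $W\times\{o\}$, and the other variables are evaluated on the first component. The relations are as follows:

- $(u,o)\sim_a(u',o')$ iff $u\sim_au'$, for $a\in N$;
- $(u,o)\sim_c(u',o')$ iff $o=o'$ and $u\sim_ou'$;
- $(u,o)\sim_d(u',o')$ iff $u=u'$.

Write $X'$ for $X\times O_k$. We claim that $X\subseteq Q$ is definable in $M|Q$ iff $X'$ is definable in $M'|Q'$.

From left to right, first replace each $g_o$ by $\bot$, and then recursively replace $K_o\psi$ by $K_d(g_o\to K_c\psi)$.

From right to left, define for each $o$ a translation $\psi^o$. It commutes with Boolean connectives, sends $g_o$ to $\top$ and the other $g_{o'}$ to $\bot$, and fixes the remaining variables. For modalities, put
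$$(K_a\psi)^o=K_a\bigwedge_{o'}\psi^{o'},\qquad(K_c\psi)^o=K_o\psi^o,\qquad(K_d\psi)^o=\bigwedge_{o'}\psi^{o'}.$$
By induction, $(M'|Q',(u,o))\models\psi$ iff $(M|Q,u)\models\psi^o$. This proves the claim.

For $a\in N$, every union of $a$-classes of $M'|Q'$ has the form $X'$. So for $G\subseteq N$, the $G$-moves at $(M'|Q',(u,o))$ are exactly the sets $X'$ where $X$ is a $G$-move at $(M|Q,u)$. An induction on $\chi\in\mathcal L^N_{GAL}$ without the variables $g_o$, for all $Q$ at once, now shows that $(M|Q,u)\models\chi$ iff $(M'|Q',(u,o))\models\chi$. In particular, $\varphi$ is 2-satisfiable. ∎

## B Proofs of Propositions

### B.1 Proof of Lemma 2.12

Skolemise $\sigma$ to obtain a universal sentence. Replace any nullary symbol by a unary one, with a universal axiom saying that it does not depend on its argument. Name each compound term by a new universally quantified variable. Put the statements that these variables are values of the corresponding functions into an antecedent, using a relation symbol for the graph of each function. These graph symbols form $\mathcal F$.

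Choose $n\ge2$ at least as large as the number of variables and all the arities. Pad each symbol to arity $n$ by repeating its first argument.

A model of $\sigma$ yields a model of $\sigma'$ on the same domain: choose Skolem functions, and let all relations and graphs ignore the added arguments. Conversely, in a model of $\sigma'$ each $F\in\mathcal F$ contains the graph of a total function. These functions, with the padding undone, satisfy the Skolemised sentence. ∎

### B.2 Proof of Proposition 2.14

Take a model of $\sigma'$ with domain $D$, where $|D|\le k$ and each $F\in\mathcal F$ is the graph of a function. By Proposition 2.5 we may assume that the outsiders are $o_e$ for $e\in D$. Fix $e_0\in D$ and $c^0\in D^n$.

*The model.* We define a masked model $M$ with $B=D^n\times\mathit{Tag}$, where
$$\mathit{Tag}=\{\mathit{base},z,\mathit{key},\mathit{link}\}\cup\{d_e:e\in D\}\cup\{(i,j):1\le i,j\le n\}.$$
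States are written $(c,t,s)$, and $w=(c^0,\mathit{base},\mathbf 0)$. Put
$$H_e=\{(c,\mathit{key}):c_1=e\},\qquad Z_e=\{(c,z):c\in D^n\}\cup\{(c,\mathit{link}):c_1=e\}.$$
Two states are $b$-related iff they agree on both $c$ and $s$. The $a$-classes and their sorts are as follows, where $s$ always ranges over all of $\Sigma$.

| Class | Its states | Sort |
|---|---|---|
| $[w]_a$ | all $(c,\mathit{base},s)$ | $\mathit{base}$ |
| the $z$-class | all $(c,z,s)$ | $z$ |
| $H_e\times\Sigma$ | $(c,\mathit{key},s)$ with $c_1=e$ | $\mathit{key}$ |
| $\Delta_e$ | $(c,\mathit{link},s)$ with $c_1=e$, and all $(c,d_e,s)$ | $\mathit{det}$ |
| $\Gamma_{i,e}$ | $(c,(i,j),s)$ with $1\le j\le n$ and $c_j=e$ | $r_i$ |

At a state $(c,t,s)$:

- $\mathit{link}$ is true iff $t=\mathit{link}$;
- $y_j$ is true iff $t=(i,j)$ for some $i$;
- $\mathit{eq}$ is true iff $c_1=c_2$;
- $\mathit{start}$ is true iff $c_1=e_0$;
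- $p_R$ is true iff $R$ holds of $c$.

The model is finite if $D$ is. The formula $\mathit{Pure}$ is true everywhere. Every $b$-class contains every tag, so $(M,w)\models\mathit{Top}$.

Let $b$ be silent, and consider a move of the other agents after which $\widehat K_bz$ holds. The state $(c^0,z,\mathbf 0)$ survives it, so by Lemma 2.9 all outsiders were silent. It therefore suffices to check $\Psi$ in $(M|Q,w)$, where $Q$ is any union of $a$-classes that includes $[w]_a$ and the $z$-class. Such a set has the form $B'\times\Sigma$, so Lemma 2.9 applies to it.

*Formulas (E1)–(E4).* Let $E_i=\{e:\Gamma_{i,e}\subseteq Q\}$. Then $\mu_{ij}$ is true at $(c,t,s)$ iff $c_j\in E_i$. Hence, at $w$:

- $\mathit{Fresh}_i$ says that $E_i=D$;
- $\mathit{Val}_i$ says that $E_i$ is a singleton;
- $(x_i=x_l)^*$ says that $E_i=E_l$.

When the registers involved hold singletons, the translation of a quantifier-free formula is true iff the formula is true of the corresponding elements. This gives (E4).

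Each formula $\theta$ used in (E1)–(E3) depends only on $c$. If $E_l=D$, announcing $\mathit{set}_{lj}(\theta)$ replaces $E_l$ by $\{c_j:\theta\text{ holds at }c\}$ and leaves the other registers unchanged. In (E1) the new set is $\{e_0\}$, and in (E2) it is $E_i$. In (E3) it consists of the value of the function $F$ at the elements held in the first $n-1$ registers. So these formulas hold as well.

*Formulas (L1) and (L2).* Under the antecedent of (L1) we have $E_1=E_2=\{e\}$ and $H_e\times\Sigma\subseteq Q$. All states of this class satisfy $\mu_{11}\wedge\mu_{21}$, and each is $b$-related to a state of $[w]_a$.

For (L2), all $\mathit{link}$-states of $\Delta_e$ have $c_1=e$. So the antecedent implies that $E_1=E_2=\{e\}$ for some $e$.

*Formula (C1).* By the antecedent, $Q$ includes some $H_e\times\Sigma$. Then $o_e$ has a move that deletes $(c^0,z,\mathbf 0)$, the only $z$-state of $[w]_b$. This works whatever $a$ and $b$ announce.

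*Formula (C2).* By the first conjunct of the antecedent, $Q$ includes some $\Delta_e$. The second conjunct, applied to $(c^0,d_e,\mathbf 0)$, shows that $Q$ is disjoint from $H_e\times\Sigma$. So $o_e$ must be silent. Let $a$ and $b$ be silent too, and choose $c$ with $c_1=e$. In the path
$$w\sim_b(c^0,d_e,\mathbf 0)\sim_a(c,\mathit{link},\mathbf 0)\sim_b(c,d_e,\mathbf 0),$$
every state has $\beta_{e'}=0$ for all $e'\ne e$. The path therefore survives every move of the outsiders, and it witnesses $\widehat K_b(\mathit{det}\wedge\mathit{ok})$.

*Formula (C3).* By the antecedent, $Q$ includes every $\Delta_e$. Let $a$ be silent. If all outsiders are silent, then $(c^0,z,\mathbf 0)$ survives whatever $b$ announces, and $\widehat K_bz$ holds.

Otherwise some $o_e$ makes her non-trivial move. The state $(c^0,d_e,\mathbf 0)$ survives, because neither $b$ nor any outsider distinguishes it from $w$. Every surviving $\mathit{link}$-state of $\Delta_e$ has $s(e)=1$, while every surviving $(\mathit{det}\wedge\neg\mathit{link})$-state has $s(e)=0$. No state of the first kind is $b$-related to one of the second, so $\mathit{ok}$ is false at $(c^0,d_e,\mathbf 0)$. Hence $K_b(\mathit{det}\to\mathit{ok})$ is false at $w$, and (C3) holds. ∎
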